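\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb,float}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\vnorm}[1]{\|#1\|_{\mathrm{var}}}
\newcommand{\inner}[1]{\langle#1\rangle}
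\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{A Lower Bound for Stochastic PCA with Adaptive\\ Data Access and Subquadratic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a lower bound on the number of data accesses needed for principal component analysis in $\reals^d$, which holds for every algorithm with $d^{2-\Omega(1)}$ bits of memory. The algorithm may choose each data point adaptively, sees it in full, and may compute anything between accesses. For $n$ points of squared norm at most $r$, with top eigenvalue $s_1$ and eigengap $\lambda$, accuracy $\epsilon$ requires $\Omega(n^{3/4}(rs_1)^{1/4}\lambda^{-1/2}\log(1/\epsilon))$ accesses. Here $n/d$, $\lambda/s_1$ and $\epsilon$ are fixed, $d$ is large, and $d\le n\lesssim rs_1/\lambda^2$. This matches accelerated variance-reduced methods up to logarithmic factors. For this class of algorithms, it answers a question of Shamir: the quadratic dependence of VR-PCA on $1/\lambda$ cannot be made linear. We also obtain the analogous bound for least squares.
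\end{abstract}

\section{Introduction}

Let $\bx_1,\ldots,\bx_n\in\reals^d$ have squared norm at most $r$. Let $A=\frac1n\sum_i\bx_i\bx_i^\top$ have eigenvalues $s_1>s_2\ge\ldots$, eigengap $\lambda=s_1-s_2$, and leading unit eigenvector $\bv_1$. The basic task in principal component analysis (PCA) is to find a unit vector $\bw$ such that
\begin{equation}\label{eq:goal}
\inner{\bw,\bv_1}^2\ge1-\epsilon.
\end{equation}
Large-scale methods for this task store a few vectors, and spend $\Theta(d)$ time whenever they access a dense data point. Their runtime is therefore governed by the number of accesses.

Given a warm start, Shamir's VR-PCA algorithm \cite{Sha15} makes $\Ocal((n+r^2/\lambda^2)\log(1/\epsilon))$ accesses. Garber et al.\ \cite{Gar16} combined variance reduction with shift-and-invert preconditioning. Up to logarithmic factors, they obtained the bound $n+rs_1/\lambda^2$, and for $n\le rs_1/\lambda^2$ the accelerated bound
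\begin{equation}\label{eq:upper}
\frac{n^{3/4}(rs_1)^{1/4}}{\sqrt\lambda}\log\frac1\epsilon.
\end{equation}
All of these bounds become linear in $n$ only once $n$ is quadratic in $1/\lambda$. Shamir asked whether this is necessary, or whether $\Ocal((n+r/\lambda)\log(1/\epsilon))$ accesses suffice, as they do in strongly convex optimization.

The known lower bounds leave this open for an algorithm that can inspect its data. Those for matrix-vector products \cite{SER18,BHSW20,DEM26} hide the individual points. Those for finite sums \cite{WS16,ZG19} use components that take many queries to learn, whereas one access reveals $\bx_i$ entirely. Indeed, $n$ accesses suffice for an algorithm that can store $A$, so a superlinear bound must come from memory. Memory lower bounds in learning and optimization typically concern fresh samples \cite{SSV19}, passes in a fixed order \cite{DH22}, or a first-order oracle \cite{MNS26}. None of these models lets an algorithm return to data points of its choice. Time-space tradeoffs for branching programs \cite{BRS93,Ajt05,BSSV03} do allow this. However, they work by fixing all but a small fraction of the input, and on random data this already fixes an approximate eigenvector.

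In this paper, we prove that \eqref{eq:upper} is a lower bound for \emph{every} algorithm with $d^{2-\Omega(1)}$ bits of memory. We assume nothing about the order of accesses or the form of the updates. As in much of oracle complexity, the result is for high dimension: $n/d$, $\lambda/s_1$ and $\epsilon$ are fixed, and $d$ is sufficiently large. It follows from a general principle. On Gaussian data, an algorithm making $Ln$ accesses has almost no correlation with the Lanczos vectors of index well above $eL$. This principle also shows that accelerated stochastic methods for least squares \cite{AZ17} are optimal in the same model.

Several ingredients of the proof are borrowed. Cutting a computation into phases and recording the intermediate states is standard for branching programs \cite{BRS93}. Our induction is in the spirit of pointer chasing \cite{NW93}, and revealing all but a small group of points resembles cell sampling for data structures (e.g.\ \cite{CKL18}). Non-backtracking expansions are familiar from message passing \cite{BLM15}. The new ingredients are an auxiliary Lanczos process that follows the algorithm's own schedule, and a second-moment argument showing that adaptivity cannot bias it.

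\section{Model and Results}\label{sec:results}

The algorithms we consider are those that fit the template below. The maps $\mathrm{pick}_\tau$, $\mathrm{update}_\tau$ and $\mathrm{out}$ are arbitrary measurable functions, and may depend on the data distribution. Neither the seed nor the workspace used within a step counts as memory.

\begin{center}
\begin{minipage}{0.7\textwidth}
\begin{algorithm}[H]
\caption{A general algorithm with $S$ bits and $T$ accesses}
\begin{algorithmic}
\STATE Draw a random seed $\omega$, and initialize a state $M\in\{0,1\}^S$
\FOR{$\tau=1,2,\ldots,T$}
\STATE $i_\tau=\mathrm{pick}_\tau(M,\omega)$
\STATE $M=\mathrm{update}_\tau(M,\bx_{i_\tau},\omega)$
\ENDFOR
\STATE Return $\bw=\mathrm{out}(M,\omega)$
\end{algorithmic}
\end{algorithm}
\end{minipage}
\end{center}

This includes finite-precision implementations of power iterations, Oja's method, VR-PCA and shift-and-invert methods. It allows uniform, reshuffled or data-dependent sampling, as well as any sketch or preconditioner of subquadratic size.

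Throughout, $\alpha\ge1$ and $\gamma\in(0,1)$ are fixed, $n=\lceil\alpha d\rceil$, $\rho=\sqrt{d/n}$, and $S\le d^{2-\gamma}$.

\begin{theorem}\label{thm:pca}
There are numerical constants $c_1,c_2>0$ for which the following holds. Fix $q\in[\frac12,1)$ and $\epsilon\in(0,c_1]$, and draw $\bx_1,\ldots,\bx_n$ independently from $\mathcal N(0,I+\frac\rho q\be_1\be_1^\top)$. As $d\to\infty$, in probability,
\[
r=\max_i\norm{\bx_i}^2=(1+o(1))d,\quad s_1=(1+\rho q)\Big(1+\frac\rho q\Big)+o(1),\quad \lambda=\frac{\rho(1-q)^2}{q}+o(1).
\]
For all large $d$, any algorithm that returns a unit vector satisfying \eqref{eq:goal} with probability at least $\frac12$ has
\begin{equation}\label{eq:lower}
T~\ge~c_2\,\frac{n}{1-q}\log\frac1\epsilon.
\end{equation}
This remains true if the algorithm is given a suitable unit vector $\bw_0$ that satisfies $\inner{\bw_0,\bv_1}^2\ge\frac12$ with probability $1-o(1)$.
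\end{theorem}

Substituting $r,s_1$ and $\lambda$ shows that \eqref{eq:lower} and \eqref{eq:upper} agree up to a numerical constant. The theorem also rules out any guarantee of the form
\[
T\le C\left(n+\frac r{s_1}\Big(\frac{s_1}\lambda\Big)^p\right)\log\frac1\epsilon
\]
with constants $C$ and $p<2$. To see this, pick $q$ with $c_2/(1-q)>2C$, and then pick $\alpha$ large. The second term in the parentheses is $\Ocal_q(\alpha^{p/2-1}n)\le n$, which contradicts \eqref{eq:lower}. The case $p=1$ is the bound Shamir asked about, and $p=2$ is the term $rs_1/\lambda^2$ of \cite{Gar16}.

\begin{theorem}\label{thm:ls}
Let $n=d$, fix $\mu\in(0,\frac12]$ and $\epsilon\in(0,c_1]$, and draw the $\bx_i$ independently from $\mathcal N(0,I)$. Let $\bw^*$ minimize $\frac1{2n}\sum_i\inner{\bx_i,\bw}^2+\frac\mu2\norm{\bw}^2-\inner{\be_1,\bw}$. For all large $d$, any algorithm that attains $\norm{\bw-\bw^*}^2\le\epsilon\norm{\bw^*}^2$ with probability at least $\frac12$ has $T\ge c_2\,n\mu^{-1/2}\log(1/\epsilon)$.
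\end{theorem}

Since $r=(1+o(1))n$ here, this is the familiar rate $\sqrt{nr/\mu}\,\log(1/\epsilon)$ of accelerated stochastic methods.

Both theorems are derived in \secref{sec:reduction} from one statement. Let $\bg_1,\ldots,\bg_n$ be independent standard Gaussian vectors in $\reals^d$, and define
\[
W_i=\frac{\bg_i\bg_i^\top-I}{\sqrt{nd}},\qquad W=\sum_{i=1}^nW_i,
\]
\begin{equation}\label{eq:lanczos}
\bu_0=\be_1,\qquad\bu_1=W\bu_0,\qquad\bu_{a+1}=(W-\rho I)\bu_a-\bu_{a-1}\quad(a\ge1).
\end{equation}
Asymptotically, these are the orthonormal Lanczos vectors of $W$ started at $\be_1$.

\begin{theorem}\label{thm:main}
Fix $L>0$ and an integer $h\ge1$. If an algorithm makes $T\le Ln$ accesses to $\bg_1,\ldots,\bg_n$ and returns a unit vector $\bw$, then
\[
\E\inner{\bw,\bu_h}^2~\le~\frac{L^h}{h!}+o(1)
\]
as $d\to\infty$, uniformly over algorithms.
\end{theorem}

The bound has a simple interpretation. Up to a vanishing error, $\bu_h$ is the sum of $W_{j_h}\cdots W_{j_1}\be_1$ over the roughly $n^h$ tuples whose consecutive indices differ. The natural way to compute such a term is to read $j_1,\ldots,j_h$ in this order, and a schedule of length $Ln$ has at most $(Ln)^h/h!$ subsequences of length $h$. The theorem says that no use of the memory captures a larger share of $\bu_h$.

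\begin{remark}
The memory exponent cannot be increased, since $\Ocal(d^2\log d)$ bits and a single pass suffice to store $A$ accurately. On the instance of \thmref{thm:pca}, \eqref{eq:lower} is tight up to a constant: one can sum the first $\Ocal(\log(1/\epsilon)/(1-q))$ terms of \eqref{eq:series} below, using one pass per term and $\Ocal(d\log d)$ bits.
\end{remark}

\begin{remark}
The worst-case upper bound of \cite{Gar16} has additional logarithmic factors, some of which involve $d$. Since our parameters are fixed as $d$ grows, we do not resolve such factors. The guarantee of VR-PCA, and the improvement Shamir asked about, contain none.
\end{remark}

\section{Proof of \thmref{thm:main}}\label{sec:proof}

The following conventions apply in this section.
\begin{itemize}
\item We condition on the seed, so the algorithm is deterministic. All estimates are uniform over algorithms.
\item We fix an integer $\ell\ge2$, let $d\to\infty$, and only at the end let $\ell\to\infty$. Unless stated otherwise, constants may depend on $\alpha,\gamma,L,h,\ell$. We set
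\[
k=\lceil e^{\sqrt{\log d}}\rceil,\qquad b=\lceil n/k\rceil,\qquad m=\lceil d^{1-\gamma/3}\rceil.
\]
Thus $k$ exceeds every power of $\log d$, while $k^{\Ocal(1)}=d^{o(1)}$.
\item We write $Z=\Ot(f)$ if $|Z|\le f\log^{\Ocal(1)}d$ outside an event of probability $d^{-\omega(1)}$. The variables to which we apply this have polynomially bounded moments, so such events can be ignored in expectations.
\item We call $Z$ \emph{negligible} if $\E|Z|=\Ocal(k^{-c})$ for some constant $c>0$. This property is preserved by square roots and by multiplication by $\Ot(1)$.
\item $G$ is the matrix with rows $\bg_i^\top$, and $G_J$ consists of the rows in $J$. Standard bounds for Gaussian matrices \cite{Ver18} and a union bound show that, outside an event of probability $d^{-\omega(1)}$,
\begin{equation}\label{eq:gauss}
\norm{G}^2\le9n,\qquad\max_{|J|\le b}\norm{G_JG_J^\top-dI}=\Ot(d/\sqrt k),\qquad\max_{i\ne j}\inner{\bg_i,\bg_j}^2=\Ot(d).
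\end{equation}
\end{itemize}

We will write $\bu_h$, approximately, as a sum of increments, each created when a point is read. The increments created while the algorithm runs will have small total norm. Those created afterwards will be almost orthogonal to its output.

\subsection*{Part I: Building the Lanczos Vectors Along the Algorithm's Schedule}

After step $T$, append $h$ passes over the data in the order $1,\ldots,n$, during which the state does not change. There are now $N\le(L+h)n$ steps. Cut them into $\Ocal(k)$ \emph{phases} of at most $b$ consecutive steps, so that a phase ends at step $T$ and at the end of each appended pass.

Call step $\tau$ \emph{counted} if point $i_\tau$ was not read earlier in the same phase, and was read in fewer than $\ell$ earlier phases. Each point has at most $\ell$ counted reads. The symbol $\sum_\tau$ denotes a sum over counted steps.

For each point $i$, we partition the time axis $\{0,\ldots,N\}$. Every counted step $\tau$ that reads $i$ opens a \emph{blind} interval $D_\tau$, which runs from $\tau$ to the end of its phase. The gaps before, between and after these intervals (possibly empty) are the \emph{waiting} intervals of $i$. Let $I_\tau$ be the one just before $D_\tau$. If $i$ has $\ell$ counted reads, its last waiting interval is called \emph{lost}. All other waiting intervals are \emph{regular}. At most $(L+h)n/\ell$ points have a lost interval.

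For a sequence $\by=(\by_0,\ldots,\by_N)$ and an interval $I$, let $\by(I)$ be the sum of the terms indexed by $I$. We define sequences $\by^0,\ldots,\by^h$. The only nonzero term of $\by^0$ is $\by^0_0=\be_1$. The others vanish except at counted steps, where
\[
\bp^a_\tau=\by^a(I_\tau),\qquad z^a_\tau=\inner{\bg_{i_\tau},\bp^a_\tau},\qquad\by^{a+1}_\tau=\mathrm{round}(W_{i_\tau}\bp^a_\tau).
\]
Here $\mathrm{round}$ returns a nearest point of $d^{-4}\mathbb Z^d$, or $0$ if its argument has norm above $d$. Except in the latter case,
\begin{equation}\label{eq:incr}
\by^{a+1}_\tau=\frac{z^a_\tau\bg_{i_\tau}-\tilde\bp^a_\tau}{\sqrt{nd}},\qquad\text{where}\quad\norm{\tilde\bp^a_\tau-\bp^a_\tau}\le\frac1d.
\end{equation}
By induction, $\by^a$ vanishes after the $a$-th appended pass. Hence for $a<h$, it vanishes on every regular interval that is not of the form $I_\tau$.

Let $\vnorm{\by}^2$ be the maximum of $\sum_I\norm{\by(I)}^2$ over families of disjoint intervals. The next lemma is the classical Rademacher--Menshov argument. It is deterministic, so it applies to intervals that depend on the data.

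\begin{lemma}\label{lem:dyadic}
Let $H$ be a matrix. For each row index $i$, let $\mathcal J_i$ be a family of intervals that covers each time $\Ocal(1)$ times. Then
\[
\sum_i\sum_{I\in\mathcal J_i}(H\by(I))_i^2~\le~\Ocal(\log^2d)\,\norm H^2\vnorm{\by}^2.
\]
\end{lemma}
\begin{proof}
Split each $I$ into $\Ocal(\log d)$ dyadic intervals and apply Cauchy--Schwarz. A dyadic interval $J$ is used $\Ocal(1)$ times by each $i$, so the sum is at most $\Ocal(\log d)\sum_J\norm{H\by(J)}^2$. The dyadic intervals form $\Ocal(\log d)$ families of disjoint intervals.
\end{proof}

Since each point has at most $\ell$ counted reads, Cauchy--Schwarz and \eqref{eq:gauss} also give, for a sequence supported on counted steps,
\begin{equation}\label{eq:var}
\by_\tau=\frac{\beta_\tau\bg_{i_\tau}+\bff_\tau}{\sqrt{nd}}\quad\Longrightarrow\quad\vnorm\by^2=\Ot(1/n)\sum_\tau\left(\beta_\tau^2+\norm{\bff_\tau}^2\right).
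\end{equation}
Alternating \lemref{lem:dyadic} (with $H=G$) and \eqref{eq:var}, we get at every level
\begin{equation}\label{eq:apriori}
\vnorm{\by^a}=\Ot(1),\qquad\max_\tau\norm{\bp^a_\tau}=\Ot(1),\qquad\sum_\tau(z^a_\tau)^2=\Ot(n).
\end{equation}
The same induction shows that \eqref{eq:incr} holds at all steps with probability $1-d^{-\omega(1)}$.

\subsection*{Part II: Bounding What Is Known About the Next Point}

The \emph{record} of a phase consists of the indices read in it, the state at its end, and the sums of $\by^1,\ldots,\by^h$ over the phase. Let $\Pi_t$ comprise the records of phases $1,\ldots,t$. Thanks to the rounding, its entropy is at most
\[
B=\Ocal\big(k(S+d\log d)+N\log n\big)\le d^{2-\gamma+o(1)}.
\]
Say that a quantity is \emph{available} at a step $\tau$ of phase $t$ if it is a function of $\Pi_{t-1}$ and the points read in phase $t$ before $\tau$. By induction on $\tau$, the following are available: the index $i_\tau$, whether $\tau$ is counted, and $\by^a([\tau_0,\tau))$ whenever $\tau_0$ begins a phase. In particular, $\bp^a_\tau$ is available. It follows that for each value $\pi$,
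\begin{equation}\label{eq:cyl}
\{\Pi_t=\pi\}=E_1(\pi)\cap\cdots\cap E_t(\pi),
\end{equation}
where $E_s(\pi)$ is the event that phase $s$, started from the first $s-1$ records of $\pi$, produces the $s$-th. This event depends only on the points listed in the $s$-th record.

Partition the indices in advance into $\Ocal(k)$ \emph{blocks} of size at most $b$. Subdivide the blocks into a total of $\Ocal(n/m)$ \emph{groups} of size at most $m$. The \emph{history} of a point in phase $t$ is the set of earlier phases in which it was read. A \emph{cell} $C$ is specified by a phase, a block, and a set $\sigma$ of fewer than $\ell$ earlier phases. It contains the points of that block whose history in that phase is $\sigma$. There are $d^{o(1)}$ cells. Each counted step belongs to exactly one cell of its phase, and the identity of that cell is available.

For a cell $C$ and a step $\tau$ of its phase $t$, let $\Fcal^C_\tau$ be generated by $\Pi_{t-1}$, all points outside $C$, and the points read in phase $t$ before $\tau$. For fixed $C$, this is a filtration. At a counted step, $\Fcal_\tau$ denotes $\Fcal_\tau^C$ for the cell of that step.

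The next lemma says that, even given $\Fcal_\tau$, the point about to be read retains a standard Gaussian component outside a small subspace. Moreover, this subspace comes from a short list that was fixed when the point was last read. We write $P_V$ for the orthogonal projection onto $V$.

\begin{lemma}\label{lem:info}
There are random subspaces $V_\tau$, one for each counted step, with the following properties.
\begin{enumerate}
\item[(a)] For each nonempty history $\sigma$, there is a list $\Vcal_\sigma$ of at most $n2^m$ subspaces of dimension at most $m$. It is a function of $\Pi_{\max\sigma}$ and the points read in the phases of $\sigma$. If $i_\tau$ has history $\sigma$, then $V_\tau\in\Vcal_\sigma$ or $V_\tau=\reals^d$. The expected number of steps with $V_\tau=\reals^d$ is at most $nd^{-\gamma/3+o(1)}$.
\item[(b)] For each $\Fcal_\tau$-measurable vector $\bp$, there is a scalar $\bar z$, measurable with respect to $\Fcal_\tau$ and $\bg_{i_\tau}$, such that $\E[e^{\theta\bar z}|\Fcal_\tau]\le e^{\theta^2\norm\bp^2/2}$ for all $\theta$. In particular, $\E[\bar z^2|\Fcal_\tau]\le\norm\bp^2$. The vector $\bar\bp=\E[\bar z\bg_{i_\tau}|\Fcal_\tau]$ satisfies
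\[
\norm{\bar\bp-\bp}\le\E\big[\norm{P_{V_\tau}\bp}\,\big|\,\Fcal_\tau\big]+\norm\bp/k.
\]
\item[(c)] If $i_\tau$ has empty history, then $V_\tau=\{0\}$, $\bar z=\inner{\bg_{i_\tau},\bp}$ and $\bar\bp=\bp$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau$ lie in phase $t$, and let $i_\tau$ have history $\sigma$. Let $U_\tau$ consist of the points in the group of $i_\tau$ that have history $\sigma$ and were not read in phase $t$ before $\tau$. Let $\mathcal H_\tau\supseteq\Fcal_\tau$ be generated by $\Pi_{t-1}$, $U_\tau$ and all points outside $U_\tau$. Write $\nu_\tau$ for the law of $\bg_{i_\tau}$ given $\mathcal H_\tau$, and $\Delta_\tau$ for its relative entropy with respect to $\mathcal N(0,I)$.

The event $\{U_\tau=U,\,i_\tau=i\}$ is determined by $\Pi_{t-1}$ and the points outside $U$. By \eqref{eq:cyl}, the conditional law of the points in $U$ is therefore the standard Gaussian law conditioned on $\bigcap_{s\in\sigma}E_s$, with the other points held fixed. Thus $\nu_\tau$ is a function of the pair $(i_\tau,U_\tau)$, of $\Pi_{\max\sigma}$, and of the points read in the phases of $\sigma$. The pair takes at most $n2^m$ values. If $\sigma$ is empty, then $\nu_\tau=\mathcal N(0,I)$.

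Next, fix a phase $t$, a group and a history $\sigma$. Let $U(\pi)$ be the set of points in the group that have history $\sigma$ when $\Pi_{t-1}=\pi$. Let $P_\pi$ be the probability of $\{\Pi_{t-1}=\pi\}$ given the points outside $U(\pi)$. Given this event and these points, the points in $U(\pi)$ have joint relative entropy $\log(1/P_\pi)$. By concavity, its expectation satisfies
\[
\sum_\pi\E\Big[P_\pi\log\frac1{P_\pi}\Big]\le\sum_\pi\E[P_\pi]\log\frac1{\E[P_\pi]}\le B.
\]
Phase $t$ reveals some of these points one at a time, each chosen as a function of what was revealed before. By the chain rule, the corresponding $\Delta_\tau$ have expected sum at most $B$. Summing over phases, groups and histories gives
\begin{equation}\label{eq:kl}
\E\sum_\tau\Delta_\tau\le d^{o(1)}Bn/m.
\end{equation}

Talagrand's inequality \cite{Tal96} states that $\bg\sim\nu_\tau$ can be coupled with $\bxi\sim\mathcal N(0,I)$ so that $\E\norm{\bg-\bxi}^2\le2\Delta_\tau$. The Knothe--Rosenblatt coupling achieves this, and depends measurably on $\nu_\tau$. Let $R=\E[\bg\bxi^\top]-I=\E[(\bg-\bxi)\bxi^\top]$ under this coupling. The coordinates of $\bxi$ are orthonormal, so Bessel's inequality gives $\norm R_F^2\le2\Delta_\tau$.

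Let $V_\tau$ be spanned by the right singular vectors of $R$ with singular value above $1/k$. There are at most $2k^2\Delta_\tau$ of them. If there are more than $m$, set $V_\tau=\reals^d$ instead. By \eqref{eq:kl}, this happens at $d^{o(1)}Bn/m^2$ steps in expectation, which proves (a).

For (b), let $\bp'=\bp-P_{V_\tau}\bp$ and $\bar z=\E[\inner{\bxi,\bp'}\,|\,\Fcal_\tau,\bg_{i_\tau}]$. Given $\mathcal H_\tau$, the variable $\inner{\bxi,\bp'}$ is a centered Gaussian with variance at most $\norm\bp^2$. Jensen's inequality gives the moment bounds. Also, $\bar\bp=\E[(I+R)\bp'|\Fcal_\tau]$ and $\norm{R\bp'}\le\norm\bp/k$. Finally, (c) holds because the coupling of $\mathcal N(0,I)$ with itself is the identity.
\end{proof}

\subsection*{Part III: Showing That the Increments Are Almost Martingale Differences}

Apply \lemref{lem:info}(b) to $\bp^a_\tau$, obtaining $\bar z^a_\tau$ and $\bar\bp^a_\tau$. Both are $\Ot(1)$ uniformly in $\tau$. Define
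\[
\bar\by^{a+1}_\tau=\frac{\bar z^a_\tau\bg_{i_\tau}-\bar\bp^a_\tau}{\sqrt{nd}},\qquad
\eta_a=\frac1n\sum_\tau\left((z^a_\tau-\bar z^a_\tau)^2+\norm{\bp^a_\tau-\bar\bp^a_\tau}^2\right).
\]
Restricted to the steps of any one cell $C$, the vectors $\bar\by^{a+1}_\tau$ are martingale differences for $(\Fcal^C_\tau)$. We will show by induction that $\eta_a$ is negligible. The inductive step rests on the following lemma, in which $Q^a(I)$ denotes the sum of $\norm{\by^a_\tau}^2$ over $I$.

\begin{lemma}\label{lem:step}
Suppose that $\eta_a$ is negligible, and write $\by=\by^{a+1}$ and $Q=Q^{a+1}$.
\begin{enumerate}
\item[(i)] The maximum of $\big|\norm{\by(I)}^2-Q(I)\big|$, over intervals that start at time $0$ or at the beginning of a phase, is negligible. So is $\inner{\bw,\by((T,N])}$.
\item[(ii)] $\frac1n\sum_\tau\norm{P_{V_\tau}\by(I_\tau)}^2$ is negligible.
\item[(iii)] Let $\Ecal$ be the set of pairs $(i,I)$ with $I$ a regular interval of $i$, or the set of those with $I$ lost. For some $c>0$,
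\[
\frac1n\,\E\sum_{(i,I)\in\Ecal}\inner{\bg_i,\by(I)}^2~\le~\frac1n\,\E\sum_{(i,I)\in\Ecal}Q(I)+\Ocal(k^{-c}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the superscripts from $z,\bar z,\bp,\tilde\bp,\bar\bp,\bar\by$. By \eqref{eq:incr},
\begin{equation}\label{eq:diff}
\by_\tau-\bar\by_\tau=\frac{(z_\tau-\bar z_\tau)\bg_{i_\tau}+\bar\bp_\tau-\tilde\bp_\tau}{\sqrt{nd}}.
\end{equation}
So $\vnorm{\by-\bar\by}$ is negligible by \eqref{eq:var}. Moreover, Cauchy--Schwarz shows that any vectors $\bff_\tau$ with $\max_\tau\norm{\bff_\tau}=\Ot(1)$ and $\sum_\tau\inner{\bg_{i_\tau},\bff_\tau}^2=\Ot(n)$ satisfy
\begin{equation}\label{eq:test}
\sum_\tau|\inner{\by_\tau-\bar\by_\tau,\bff_\tau}|=\Ot(\sqrt{\eta_a}+1/d).
\end{equation}
Finally, Eqs.~(\ref{eq:gauss}), (\ref{eq:incr}) and (\ref{eq:apriori}) give
\begin{equation}\label{eq:qz}
\sum_\tau\left|\norm{\by_\tau}^2-z_\tau^2/n\right|=\Ot(k^{-1/2}).
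\end{equation}

\medskip\noindent\emph{Proof of (i).}
Since $\by_0=0$, it suffices to consider intervals starting at the first step $\tau_0$ of a phase. Set $\bff_\tau=\by([\tau_0,\tau))$, which is zero for $\tau\le\tau_0$. For an interval $I$ starting at $\tau_0$,
\[
\norm{\by(I)}^2-Q(I)=2\sum_{\tau\in I}\inner{\by_\tau,\bff_\tau}.
\]
By \lemref{lem:dyadic} and \eqref{eq:apriori}, \eqref{eq:test} applies to these vectors, simultaneously for all $\tau_0$. We may therefore replace $\by_\tau$ by $\bar\by_\tau$ on the right.

Since $\bff_\tau$ is available, the terms $\inner{\bar\by_\tau,\bff_\tau}$ of any one cell are martingale differences. Their total second moment is at most $\frac1{nd}\E\sum_\tau\bar z_\tau^2\inner{\bg_{i_\tau},\bff_\tau}^2=\Ot(1/d)$. Apply Doob's maximal inequality, and sum over the $d^{o(1)}$ cells and choices of $\tau_0$. The expected maximum is at most $d^{-1/2+o(1)}$.

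The second claim follows in the same way. Take $\bff_\tau=\bw$ for $\tau>T$, when $\bw$ is available, and $\bff_\tau=0$ otherwise.

\medskip\noindent\emph{Proof of (ii).}
By \lemref{lem:info} and \eqref{eq:apriori}, we may ignore steps with empty history or with $V_\tau=\reals^d$. We may also replace $\by$ by $\bar\by$. For the remaining steps, we bound $\norm{P_{V_\tau}\bar\by(I_\tau)}$ uniformly.

Let $i_\tau$ have history $\sigma$, so that $I_\tau$ starts right after phase $\max\sigma$. At most $\ell b$ points were read in the phases of $\sigma$, and they account for at most $\ell^2b$ counted steps. By \eqref{eq:var}, these steps contribute a vector of norm $\Ot(k^{-1/2})$ to $\bar\by(I_\tau)$.

The other counted steps in $I_\tau$ form initial segments of cells $C$ whose phase is later than $\max\sigma$ and whose history is disjoint from $\sigma$. Such a cell contains no point read in the phases of $\sigma$. Hence \emph{the whole list $\Vcal_\sigma$ is measurable at the start of the filtration $(\Fcal^C_\tau)$}. Fix $C$ and $\sigma$, and let $X_\tau=\bar z_\tau\bg_{i_\tau}$ at the steps of $C$, and $X_\tau=0$ otherwise. We first claim that
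\begin{equation}\label{eq:qv}
\Big\|\sum_\tau X_\tau X_\tau^\top\Big\|+\Big\|\sum_\tau\E[X_\tau X_\tau^\top|\Fcal^C_\tau]\Big\|=\Ot(d).
\end{equation}
The first term is bounded by \eqref{eq:gauss}. For the second, choose $R_0=d\log^{\Ocal(1)}d$ so that $\max_\tau\norm{X_\tau}^2\le R_0$ with probability $1-d^{-\omega(1)}$. Let $Z_\tau=-X_\tau X_\tau^\top\mathbf 1\{\norm{X_\tau}^2\le R_0\}/R_0$. Since $e^x\le1+x/2$ on $[-1,0]$,
\[
\log\E[e^{Z_\tau}|\Fcal^C_\tau]\preceq Z'_\tau:=\tfrac12\E[Z_\tau|\Fcal^C_\tau].
\]
For any adapted symmetric $Z_\tau$ and predictable $Z'_\tau$ related by this inequality, Lieb's theorem implies that $\mathrm{tr}\exp\sum_\tau(Z_\tau-Z'_\tau)$ has expectation at most $d$ \cite{Tro11}. Thus $\sum_\tau(Z_\tau-Z'_\tau)\preceq(\log^2d)I$ with probability $1-d^{-\omega(1)}$. The part removed by truncation has expected trace $d^{-\omega(1)}$, so \eqref{eq:qv} follows.

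Now let $\bv$ be a unit vector that is measurable at the start of the filtration, and put $x_\tau=\inner{X_\tau,\bv}$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ shows, as in \cite{BT08}, that
\[
\exp\Big(\theta\sum_{\tau\le\tau'}\big(x_\tau-\E[x_\tau|\Fcal^C_\tau]\big)-\frac{\theta^2}2\sum_{\tau\le\tau'}\big(x_\tau^2+\E[x_\tau^2|\Fcal^C_\tau]\big)\Big)
\]
is a supermartingale in $\tau'$. It ever exceeds $e^{4m}$ with probability at most $e^{-4m}$. Take $\theta=\sqrt{m/d}$, and a union bound over $\frac12$-nets of the unit spheres of all subspaces in $\Vcal_\sigma$. These have at most $n2^m5^m\le e^{3m}$ elements in total. With \eqref{eq:qv}, this shows that for all $V\in\Vcal_\sigma$, every initial segment of $C$ contributes $\Ot(\sqrt{m/d})$ to $\norm{P_V\bar\by(I_\tau)}$. The sum over cells is at most $d^{-\gamma/6+o(1)}$.

\medskip\noindent\emph{Proof of (iii).}
Let $\Lambda_\tau$ be the set of $i$ such that $\tau\in I$ for some $(i,I)\in\Ecal$. This set is available at step $\tau$, and it excludes $i_\tau$ if $\tau$ is counted. Let $\bc_\tau\in\reals^n$ have entry $\inner{\bg_i,\by(I\cap[0,\tau))}$ for each such $i$, and zeros elsewhere. Expanding the squares,
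\begin{equation}\label{eq:energy}
\sum_{(i,I)\in\Ecal}\inner{\bg_i,\by(I)}^2=\sum_\tau\sum_{i\in\Lambda_\tau}\inner{\bg_i,\by_\tau}^2+2\sum_\tau\inner{\by_\tau,G^\top\bc_\tau}.
\end{equation}

We first bound the variation of $\bc_\tau$. Consider a family of disjoint intervals $[\tau,\tau')$. Entry $i$ of $\bc_{\tau'}-\bc_\tau$ is a difference of at most two terms $\inner{\bg_i,\by(J)}$. In the first, $J\subseteq[\tau,\tau')$. In the second, $J$ is an initial part of a waiting interval of $i$ that ends in $[\tau,\tau')$. For each $i$, these intervals $J$ cover each time at most twice. By \lemref{lem:dyadic}, the increments of $(\bc_\tau)$ have $\vnorm\cdot^2=\Ot(n)$. The same holds for the indicator vectors $\mathbf 1_{\Lambda_\tau}$, whose entries change $\Ocal(1)$ times each. Applying \lemref{lem:dyadic} to these increments gives, for every $n\times n$ matrix $H$,
\begin{equation}\label{eq:hc}
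\sum_\tau(H\bc_\tau)_{i_\tau}^2+\sum_\tau(H\mathbf 1_{\Lambda_\tau})_{i_\tau}^2=\Ot(n)\norm H^2.
\end{equation}
\lemref{lem:dyadic} with one interval per point also gives $\sum_i\max_\tau(\bc_\tau)_i^2=\Ot(n)$. We now treat the two terms of \eqref{eq:energy}.

\begin{itemize}
\item \emph{The second term.} By \eqref{eq:hc} with $H=GG^\top$, \eqref{eq:test} applies to $\bff_\tau=G^\top\bc_\tau/n$. So replacing $\by_\tau$ by $\bar\by_\tau$ changes this term by $n$ times a negligible quantity.

Split $\bc_\tau=\bc_\tau^{\rm in}+\bc_\tau^{\rm out}$ according to whether the index lies in the block of $i_\tau$. The vector $G^\top\bc_\tau^{\rm out}$ is $\Fcal_\tau$-measurable, so its inner product with $\bar\by_\tau$ has mean zero. For the rest, let $H$ be the block-diagonal part of $GG^\top-dI$, which has norm $\Ot(d/\sqrt k)$. As $(\bc_\tau)_{i_\tau}=0$,
\[
\sqrt{nd}\,\inner{\bar\by_\tau,G^\top\bc_\tau^{\rm in}}=\bar z_\tau(H\bc_\tau)_{i_\tau}-\inner{\bar\bp_\tau,G^\top\bc_\tau^{\rm in}}.
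\]
Each block has at most $\ell b$ counted reads, so $\sum_\tau\norm{\bc_\tau^{\rm in}}^2=\Ot(bn)$. Together with \eqref{eq:hc} and Cauchy--Schwarz, this gives $\sum_\tau|\inner{\bar\by_\tau,G^\top\bc_\tau^{\rm in}}|=\Ot(n/\sqrt k)$.

\item \emph{The first term.} Let $K$ have zero diagonal and entries $K_{ij}=\inner{\bg_i,\bg_j}^2/d-1$. The vectors $\tilde\bp_\tau$ in \eqref{eq:incr} contribute $\Ot(\sqrt n)$ to this term. What remains is
\[
\sum_\tau z_\tau^2\left(\frac{|\Lambda_\tau|}n+\kappa_\tau\right),\qquad\text{where}\quad\kappa_\tau=\frac{(K\mathbf 1_{\Lambda_\tau})_{i_\tau}}n=\Ot(1).
\]
By \eqref{eq:qz}, $\sum_\tau z_\tau^2|\Lambda_\tau|/n=\sum_{(i,I)\in\Ecal}Q(I)+\Ot(n/\sqrt k)$. Since $\bar z_\tau=\Ot(1)$, \eqref{eq:hc} gives
\[
\sum_\tau z_\tau^2|\kappa_\tau|=\Ot\Big(n\eta_a+\sum_\tau|\kappa_\tau|\Big)=\Ot(n\eta_a+\norm K).
\]
It remains to bound $\norm K$. We have
\[
\E[K_{12}K_{23}|\bg_1,\bg_3]=\frac{2\inner{\bg_1,\bg_3}^2}{d^2}+\Big(\frac{\norm{\bg_1}^2}d-1\Big)\Big(\frac{\norm{\bg_3}^2}d-1\Big),
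\]
which has second moment $\Ocal(d^{-2})$. So the terms of $\E\,\mathrm{tr}K^4$ with four distinct indices sum to $\Ocal(n^2)$. The others sum to $\Ocal(n^3)$. Hence $\E\norm K=\Ocal(n^{3/4})$.
\end{itemize}
Substituting these estimates into \eqref{eq:energy} proves (iii).
\end{proof}

Part (ii) ensures that $z_\tau$ contains a fresh Gaussian component of almost full variance. Part (iii) says that this component uses up the entire second moment of $z_\tau$. This leaves no room for a part that the algorithm could predict, as we now show.

\begin{lemma}\label{lem:induct}
$\eta_a$ is negligible for every $a<h$.
\end{lemma}
\begin{proof}
The vector $\bp^0_\tau$ is nonzero only at the first read of a point, so $\eta_0=0$ by \lemref{lem:info}(c). Let $1\le a<h$, and suppose that $\eta_{a-1}$ is negligible. By \lemref{lem:step}(ii), \lemref{lem:info}(b) and Jensen's inequality, $\frac1n\sum_\tau\norm{\bp^a_\tau-\bar\bp^a_\tau}^2$ is negligible. Next, $\E[z^a_\tau\bar z^a_\tau|\Fcal_\tau]=\inner{\bp^a_\tau,\bar\bp^a_\tau}$, so
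\[
\E\sum_\tau(z^a_\tau-\bar z^a_\tau)^2~\le~\E\sum_\tau\left((z^a_\tau)^2-\norm{\bp^a_\tau}^2\right)+2\,\E\sum_\tau\norm{\bp^a_\tau}\norm{\bp^a_\tau-\bar\bp^a_\tau}.
\]
The last term is $\Ocal(nk^{-c})$. For the first, recall that $\by^a$ vanishes on regular intervals other than the $I_\tau$. Up to errors $\Ocal(nk^{-c})$, \lemref{lem:step}(iii) bounds $\E\sum_\tau(z^a_\tau)^2$ by $\E\sum_\tau Q^a(I_\tau)$, which equals $\E\sum_\tau\norm{\bp^a_\tau}^2$ by \lemref{lem:step}(i).
\end{proof}

\subsection*{Part IV: Summing Over the Whole Run}

We first bound how quickly the increments accumulate. By \eqref{eq:qz} and Lemmas~\ref{lem:info}(b), \ref{lem:step}(i) and \ref{lem:induct}, for $a<h$ and uniformly in $\tau'$,
\[
\E\,Q^{a+1}([0,\tau'])=\frac1n\E\sum_{\tau\le\tau'}(\bar z^a_\tau)^2+o(1)~\le~\frac1n\E\sum_{\tau\le\tau'}Q^a(I_\tau)+o(1).
\]
For $a=0$, we used the exact identity $\norm{\by^0(I)}^2=Q^0(I)$. Now $I_\tau\subseteq[0,\tau-1]$, and the intervals $I_\tau$ of any one point are disjoint. Starting from $Q^0([0,\tau'])=1$, these two facts give, respectively,
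\begin{equation}\label{eq:speed}
\E\,Q^a([0,\tau'])\le\frac{(\tau'/n)^a}{a!}+o(1),\qquad\E\,Q^a([0,N])\le1+o(1).
\end{equation}

Let $Y^a=\by^a([0,N])$. Write $\bff\approx\bff'$ if $\E\norm{\bff-\bff'}^2\le C_0/\ell+o(1)$, for a constant $C_0$ that does not depend on $\ell$.

\begin{lemma}\label{lem:total}
$Y^h\approx\bu_h$.
\end{lemma}
\begin{proof}
We have $Y^0=\bu_0$, and $Y^1=\bu_1$ up to rounding. Let $1\le a<h$. The regular, blind and lost intervals of each point partition the time axis. So, up to rounding,
\begin{equation}\label{eq:split}
WY^a=Y^{a+1}+\sum_\tau W_{i_\tau}\by^a(D_\tau)+\sum_{(i,I)\text{ lost}}W_i\,\by^a(I).
\end{equation}
There are at most $(L+h)n/\ell$ lost intervals. By \lemref{lem:step}(i),(iii) and \eqref{eq:speed},
\begin{equation}\label{eq:lost}
\frac1n\,\E\sum_{(i,I)\text{ lost}}\left(\inner{\bg_i,\by^a(I)}^2+\norm{\by^a(I)}^2\right)\le\frac{2(L+h)}\ell+o(1).
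\end{equation}
Each point has at most one lost interval, and $\norm G^2\le9n$. Hence the last sum in \eqref{eq:split} is $\approx0$.

Each blind interval lies within one phase, and each phase has at most $b$ of them. Therefore
\begin{equation}\label{eq:blind}
\sum_\tau\norm{\by^a(D_\tau)}^2\le b\vnorm{\by^a}^2=\Ot(n/k).
\end{equation}
By \eqref{eq:incr}, $\inner{\bg_{i_\tau},\by^a(D_\tau)}-\rho z^{a-1}_\tau$ equals
\[
\frac1{\sqrt{nd}}\sum_{\tau'\in D_\tau}(GG^\top-dI)_{i_\tau i_{\tau'}}\,z^{a-1}_{\tau'}~-~\frac1{\sqrt{nd}}\Big\langle\bg_{i_\tau},\sum_{\tau'\in D_\tau}\tilde\bp^{a-1}_{\tau'}\Big\rangle.
\]
We bound both parts by applying \lemref{lem:dyadic} within each phase. The counted reads of a phase involve distinct points, forming a set $J$ of size at most $b$.
\begin{itemize}
\item For the first part, take $H=G_JG_J^\top-dI$ and the sequence $z^{a-1}_{\tau'}\be_{i_{\tau'}}$. By Eqs.~(\ref{eq:gauss}) and (\ref{eq:apriori}), the sum of squares over all phases is $\Ot(n/k)$.
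\item For the second part, take $H=G$ and the sequence $\tilde\bp^{a-1}_{\tau'}/\sqrt{nd}$, which has $\vnorm\cdot=\Ot(1/k)$ within a phase. The sum of squares over all phases is again $\Ot(n/k)$.
\end{itemize}
Using Eqs.~(\ref{eq:var}) and (\ref{eq:blind}), and then \eqref{eq:incr} with $\rho/\sqrt{nd}=1/n$, we obtain
\[
\sum_\tau W_{i_\tau}\by^a(D_\tau)~\approx~\frac\rho{\sqrt{nd}}\sum_\tau z^{a-1}_\tau\bg_{i_\tau}~\approx~\rho Y^a+\frac1n\sum_\tau\bp^{a-1}_\tau.
\]
The sum $\sum_\tau\bp^{a-1}_\tau$ equals $nY^{a-1}$ minus the sums of $\by^{a-1}$ over all blind and lost intervals. The latter vanish if $a=1$, and are otherwise bounded by Eqs.~(\ref{eq:lost}) and (\ref{eq:blind}). So $\frac1n\sum_\tau\bp^{a-1}_\tau\approx Y^{a-1}$, and \eqref{eq:split} becomes
\[
Y^{a+1}\approx(W-\rho I)Y^a-Y^{a-1}.
\]
This is the recurrence of \eqref{eq:lanczos}. By \eqref{eq:gauss}, $\norm W$ is bounded in terms of $\alpha$ alone, so the lemma follows by induction.
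\end{proof}

To finish, write
\[
\inner{\bw,\bu_h}=\inner{\bw,\by^h([0,T])}+\inner{\bw,\by^h((T,N])}+\inner{\bw,\bu_h-Y^h}.
\]
By \lemref{lem:step}(i) and \eqref{eq:speed}, the first term has second moment at most $L^h/h!+o(1)$. The second term is negligible and $\Ot(1)$, so its second moment is $o(1)$. By \lemref{lem:total}, the third has second moment at most $C_0/\ell+o(1)$. Letting $d\to\infty$ and then $\ell\to\infty$ proves the theorem. \qed

\section{Proofs of \thmref{thm:pca} and \thmref{thm:ls}}\label{sec:reduction}

We use two classical facts about Gaussian matrices. First, the two largest eigenvalues of $G^\top G/n=I+\rho W$ are $(1+\rho)^2+o(1)$ in probability \cite{BS10}. Second, after a rotation that fixes $\be_1$, we have $G^\top G=\Gamma^\top\Gamma$ for an upper bidiagonal matrix $\Gamma$ with independent entries $\Gamma_{jj}\sim\chi_{n-j+1}$ and $\Gamma_{j,j+1}\sim\chi_{d-j}$ \cite{DE02}.

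In this basis, any fixed top-left corner of $W$ is asymptotically tridiagonal, with diagonal $(0,\rho,\rho,\ldots)$ and off-diagonal entries $1$. Thus $\bu_a$ approaches the $(a+1)$-st basis vector, and any fixed finite set of the $\bu_a$ is asymptotically orthonormal.

For $0<|\theta|<1$, let $\bff_\theta=\sum_{a\le M}\theta^a\bu_a$, where $M$ is a large constant. Summing \eqref{eq:lanczos} gives
\begin{equation}\label{eq:resolvent}
(I+\rho W)\bff_\theta=(1+\rho\theta)\left(\Big(1+\frac\rho\theta\Big)\bff_\theta-\frac\rho\theta\be_1\right)+\Ocal(|\theta|^M).
\end{equation}

\begin{proof}[Proof of \thmref{thm:pca}]
Let $\Sigma=I+\frac\rho q\be_1\be_1^\top$ and write $\bx_i=\Sigma^{1/2}\bg_i$. An access to $\bx_i$ is equivalent to an access to $\bg_i$, and $A=\Sigma^{1/2}(I+\rho W)\Sigma^{1/2}$. The estimate for $r$ follows from the concentration of $\norm{\bg_i}$.

The matrix $G\Sigma G^\top/n$ has the same nonzero eigenvalues as $A$, and is a positive rank-one perturbation of $GG^\top/n$. By interlacing, $s_2=(1+\rho)^2+o(1)$. Let $s=(1+\rho q)(1+\rho/q)$. Since $\inner{\bff_q,\be_1}=1+o(1)$, \eqref{eq:resolvent} reads
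\[
(I+\rho W)\bff_q=s\,\Sigma^{-1}\bff_q+\Ocal(q^M)+o(1).
\]
Therefore
\begin{equation}\label{eq:series}
\Sigma^{-1/2}\bff_q=\frac{\bu_0}{\sqrt{1+\rho/q}}+\sum_{a=1}^Mq^a\bu_a+o(1)
\end{equation}
is an approximate eigenvector of $A$ with eigenvalue $s$. We have $s-(1+\rho)^2=\rho(1-q)^2/q>0$, and $M$ is arbitrary. This gives the stated values of $s_1$ and $\lambda$, and shows that the normalization of \eqref{eq:series} approximates $\pm\bv_1$ arbitrarily well. In particular, for each fixed $a\ge1$,
\begin{equation}\label{eq:coef}
\inner{\bv_1,\bu_a}^2\ge(1-q^2)q^{2a}-o(1)\quad\text{in probability}.
\end{equation}

Assume that $\epsilon\le1/256$, and let $J$ be the largest integer with $q^{2J}\ge16\epsilon$. Since $q\ge\frac12$, we have $J\ge2$ and $J\ge\frac{\log(1/\epsilon)}{16(1-q)}$. Consider the seminorm given by $|\bv|_*^2=\sum_{a=J}^{J'}\inner{\bv,\bu_a}^2$, which is at most $(1+o(1))\norm\bv^2$. By \eqref{eq:coef}, we can choose the constant $J'$ so that $|\bv_1|_*^2\ge q^{2J}/2$ with probability $1-o(1)$.

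If \eqref{eq:goal} holds, then $\bw$ is within $\sqrt{2\epsilon}\le q^J/\sqrt8$ of $\pm\bv_1$, and so $|\bw|_*^2\ge q^{2J}/8-o(1)$. An algorithm that succeeds with probability $\frac12-o(1)$ therefore has
\[
\E|\bw|_*^2\ge\frac{4^{-J}}{16}-o(1).
\]
On the other hand, suppose that $T\le Ln$ with $L=J/400$. Then $L^a/a!\le(eL/a)^a\le128^{-a}$ for $a\ge J$, and \thmref{thm:main} gives
\[
\E|\bw|_*^2\le\sum_{a\ge J}128^{-a}+o(1)\le\frac{4^{-J}}{30}+o(1).
\]
This is a contradiction for large $d$. Hence $T>nJ/400$, which proves \eqref{eq:lower}.

For the warm start, let $\bw_0$ be the normalization of \eqref{eq:series} with $M=\lceil2/(1-q)\rceil$, computed with $\Ocal(\log d)$-bit precision. The omitted terms carry at most a fraction $3q^{2M}<\frac14$ of the squared norm of the full series. So $\inner{\bw_0,\bv_1}^2\ge\frac12$ with probability $1-o(1)$. By \eqref{eq:lanczos}, an algorithm can compute $\bw_0$ for itself with $Mn$ accesses and $\Ocal(d\log d)$ extra bits. If $c_1$ is small enough, then $Mn\le nJ/800$. The bound therefore persists with half the constant.
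\end{proof}

\begin{proof}[Proof of \thmref{thm:ls}]
Here $\rho=1$, $A=I+W$ and $\bw^*=(A+\mu I)^{-1}\be_1$. Choose $q\in[\frac12,1)$ with $\mu=(1-q)^2/q$. \eqref{eq:resolvent} with $\theta=-q$ gives
\[
(A+\mu I)\bff_{-q}=\frac{1-q}q\,\be_1+\Ocal(q^M).
\]
Hence $\bw^*/\norm{\bw^*}$ satisfies \eqref{eq:coef} in place of $\bv_1$. A successful output, once normalized, satisfies \eqref{eq:goal} with respect to this vector. The preceding argument now gives \eqref{eq:lower}, and $1-q\le\sqrt\mu$.
\end{proof}

\section{Discussion}

We showed that, in high dimension, an algorithm with subquadratic memory advances through the Krylov space by only $\Ocal(1)$ steps per $n$ accesses, however it chooses them. As a result, $n\gtrsim rs_1/\lambda^2$ is necessary for a worst-case guarantee of $\Ocal(n\log(1/\epsilon))$ accesses. Below this threshold, \eqref{eq:upper} gives the correct polynomial dependence on the parameters.

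The result has three limitations. First, $d$ must be very large compared to the number of passes $T/n$, because the proof needs many points to share a history. In particular, we do not exclude a bound of $(n+r/\lambda)\,\mathrm{polylog}(d/\epsilon)$. Reaching $T/n=d^{\Omega(1)}$ seems to require new ideas. Our output fits in memory, and for explicit single-output functions, strongly superlinear time-space tradeoffs are open even for oblivious programs (see \cite{GSV26}). Second, we count accesses to whole data points, and it would be interesting to charge for individual entries. Third, once memory is quadratic, arithmetic replaces data access as the bottleneck, and we prove nothing about the runtime in that regime.

\end{document}
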